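# Sharp Guarantees for Sellers with a Deadline in a Random Walk Auction

Claude

*Autonomous unpublished manuscript*

We study an online auction with a deadline in which the bids form a random walk. The steps have an arbitrary common distribution with integrable positive part, and a sale earns the excess of the bid over a reserve price. What fraction of the expected reward of a prophet, who sees all bids in advance, can the seller secure? We give a closed-form memoryless rule that secures $1/e$. The best previous guarantee was $0.317$, for one item. Our rule handles any number of items of different sizes, with at most one item per bidder. Without discounting, the guarantee holds rank by rank: the $j$th largest item is compared with the $j$th highest bid.

We then suppose that the distribution is unknown. A seller of one item, who knows only when record bids occurred in $K$ independent copies of the auction, can secure the fraction $(K/(K+1))^{K+1}$. This answers a question of Kleer, van Leeuwaarden, and Noordenbos. Uniformly over deadlines, neither constant can be improved with the same information.

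Categories and Subject Descriptors: F.1.2 [**Computation by Abstract Devices**]: Modes of Computation; G.3 [**Probability and Statistics**]: Stochastic Processes; K.4.4 [**Computers and Society**]: Electronic Commerce

General Terms: Algorithms, Economics, Theory

Additional Key Words and Phrases: Online auctions, optimal stopping, prophet inequalities, random walks, sequential assignment

## 1. INTRODUCTION

A seller in an auction house collects all offers before choosing a winner. An online seller must often answer each offer on arrival. Consider a provider that has several network links of different capacities to lease before a fixed date. Customers arrive one at a time, each offers a price per unit of capacity, and none will wait. Since the offers follow the market, they are strongly correlated. The provider would like to know how much is lost by answering at once, and which simple rule keeps the loss small.

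Guo [2002] modeled such bids as a random walk. She found the optimal rule in closed form for one item, Brownian bids with known parameters, and no deadline. Her article ends by asking about deadlines, other distributions, and several items. We take up these questions for a reward equal to the excess of the bid over the reserve price, possibly discounted. We compare the seller with a *prophet* who sees all bids before deciding.

For one item and independent nonnegative rewards, the seller can secure half of the prophet's expected reward [Krengel and Sucheston 1978]. For a random walk with negative drift and no deadline, the sharp fraction is $1/e$ [Darling et al. 1972]. That result rests on the walk starting afresh at each new record, a property that a deadline destroys. With $n$ steps, Klass [1989] obtained $1/(2-1/n)$ when the steps have mean zero. For general steps the best guarantee has been the $0.317$ of Wittmann [1995], as reported by Kleer et al. [2026], who list the sharp constant as open.

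Kleer et al. also study a seller who does not know the distribution but sees the positive parts of $K$ sample paths. Without a deadline they prove that the sharp fraction is
$$c_K=\Big(\frac{K}{K+1}\Big)^{K+1}.$$
With a deadline they obtain $1/4$, and they pose the problem of reaching $c_K$.

We settle both questions, and the first in a stronger form.

- If the distribution is known, an explicit threshold rule secures $1/e$ for every deadline and any number of items of any sizes. Without discounting, it does so for every rank simultaneously (Theorem 3).
- If the distribution is unknown, a rule that uses only the record times of $K$ samples secures $c_K$ for one item and every deadline. The same rule works for all nondecreasing concave utilities that vanish at zero. It also allows discounting, or a bounded random deadline with a known nondecreasing hazard rate (Theorem 5).

Section 2 sets up the two problems. Section 3 solves them and shows that the constants are sharp. Section 4 lists the algorithms, and Section 5 discusses what remains open. The appendices contain a classical identity and the proofs of the two main theorems.

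## 2. MATHEMATICAL FORMULATION

### 2.1 The Random Walk Model

Bids $M_0,\dots,M_n$ arrive in order, where $M_0$ is a constant and
$$M_t=M_0+S_t,\qquad S_0=0,\qquad S_t=\xi_1+\dots+\xi_t .$$
The steps $\xi_i$ are independent copies of a variable $\xi$ with $E\xi^+<\infty$, where $z^+=\max(z,0)$. The seller has a reserve price $l$. We put
$$x=M_0-l,\qquad Y_t=M_t-l=x+S_t .$$
The reward available at time $t$ is $Y_t^+=\max(M_t,l)-l$, since the seller may keep the item.

Write $\overline S_m=\max_{0\le t\le m}S_t$ and $\underline S_m=\min_{0\le t\le m}S_t$. Let $Y_{(0)}\ge\dots\ge Y_{(n)}$ be $Y_0,\dots,Y_n$ in decreasing order. Throughout, the walk $S$, a copy $S'$ of it, and the generic step $\xi$ are independent.

To treat discounting, we allow steps equal to $-\infty$ in Propositions 1 and 2. The following facts are classical (see Appendix A).

PROPOSITION 1.

(1) [Spitzer 1956] $\;E\overline S_m=\sum_{i=1}^m E[S_i^+]/i$.

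(2) [Wendel 1960] *For $0\le j\le n$, the variable $Y_{(j)}$ has the distribution of $x+\underline S'_j+\overline S_{n-j}$.*

### 2.2 Problem Formulation

*Problem A (known distribution, many items).* The seller has items $0,\dots,n$ of sizes $q_0\ge\dots\ge q_n\ge0$. A smaller stock is padded with items of size zero. Each bidder is irrevocably assigned one item on arrival, and the sale goes through if the bid is at least $l$. Let $\tau_j$ be the time at which item $j$ is assigned. For a discount rate $r\ge0$, we compare
$$E\sum_j q_je^{-r\tau_j}Y^+_{\tau_j}\qquad\text{with}\qquad E\max_\pi\sum_j q_je^{-r\pi(j)}Y^+_{\pi(j)}, \tag{1}$$
where $\pi$ ranges over the permutations of $\{0,\dots,n\}$. This is the sequential assignment problem of Derman et al. [1972], with a random walk in place of independent bids.

*Problem B (unknown distribution, one item).* The auction closes after bid $N\in\{0,\dots,n\}$, where $N$ is independent of everything else. The seller knows $w(t)=P(N\ge t)$. We assume that
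$$w(n)>0\quad\text{and}\quad w(t+1)/w(t)\ \text{ is nonincreasing for }0\le t\le n. \tag{2}$$
A fixed deadline is the case $N=n$.

The seller does not know the distribution of $\xi$. She is given the record times of $K\ge1$ independent copies of $(S_0,\dots,S_n)$. A *record time* is a time $t\ge1$ at which the walk strictly exceeds all its earlier values. For a nondecreasing concave utility $u$ on $[0,\infty)$ with $u(0)=0$, and a selling time $\tau$, we compare
$$E\big[u(Y_\tau^+);\,\tau\le N\big]\qquad\text{with}\qquad E\max_{t\le N}u(Y_t^+). \tag{3}$$

If $\tau$ does not depend on $N$, the left side of (3) is $E[w(\tau)u(Y^+_\tau)]$. Conditioning on the bids shows that the right side is at least $E\max_t w(t)u(Y_t^+)$. Thus the choice $w(t)=e^{-rt}$ for $t\le n$ covers discounted rewards.

*Remark* 1. Three nearby models admit no constant guarantee. The first two use the waiting cost and the exponential price scale of Guo [2002].

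(a) Subtract a waiting cost $t/2$, and take $x=0$, $n=1$, and a fair step $\pm1$. The seller's best expected reward is $0$, and the prophet's is $1/4$.

(b) Let the reward be $(X_t-l)^+$ with $l\ge0$, where $X_t=e^{M_t}$ is a nonconstant martingale. The seller earns at most $X_0$. Since $X_t\to0$ almost surely, $E\sup_tX_t=\infty$, so the prophet's reward is unbounded in $n$.

(c) Let the steps be independent but not identically distributed. Take $x=0$ and $\xi_1=1$. For $t\ge2$, let $\xi_t=-n$ with probability $1/t$ and $\xi_t=1$ otherwise. Then $(Y_t^+)_{1\le t\le n}$ is a martingale with mean $1$, while the prophet earns $\sum_{t=1}^n1/t$.

## 3. SOLUTIONS

### 3.1 Problem A

We begin with a guess. Suppose that the bids creep upward until a sudden crash, so that their total rise is nearly exponential with some mean $\mu$. A seller who waits for the level $z$ earns about $ze^{-z/\mu}$. The best level is $z=\mu$, and it earns $\mu/e$.

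This suggests that a seller with $m$ bids still to come should accept an excess of at least
$$\mu_m=E\overline S_m .$$
These thresholds satisfy $0=\mu_0\le\mu_1\le\cdots$. Starting from $x$, the prophet with one item earns
$$P_m(x)=E(x+\overline S_m)^+ .$$
To justify the guess, it is enough to find a lower bound on the seller's value with the following properties.

*Problem A1.* Find nondecreasing functions $U_0,\dots,U_n$ such that
$$U_m(x)=x^+\qquad\text{if } m=0\text{ or }x\ge\mu_m, \tag{4}$$
$$U_m(x)\le E\,U_{m-1}(x+\xi)\qquad\text{if } m\ge1\text{ and }x<\mu_m, \tag{5}$$
$$e^{-1}P_m(x)\le U_m(x)\le P_m(x)\qquad\text{for all }x. \tag{6}$$

Our solution is an envelope of prophets. Each faces a raised reserve price, and those with a higher reserve receive a larger weight.

PROPOSITION 2. *Problem A1 is solved by*
$$U_m(x)=\max_{0\le\omega\le1}\;e^{\omega-1}P_m(x-\omega\mu_m). \tag{7}$$

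PROOF. Since $P_m$ is nondecreasing, so is $U_m$, and $U_m\le P_m$. The choice $\omega=0$ gives the other half of (6). The case $m=0$ of (4) is immediate.

For $z\ge0$ we have $P_m(z)=z+\mu_m$. On the range $\omega\mu_m\le x$, the function maximized in (7) is therefore $e^{\omega-1}(x+(1-\omega)\mu_m)$. Its derivative in $\omega$ is
$$e^{\omega-1}(x-\omega\mu_m)\ge0 .$$
If $x\ge\mu_m$, the maximum is thus attained at $\omega=1$ and equals $x$. This proves (4).

If $m\ge1$ and $x<\mu_m$, the same calculation shows that some maximizer $\omega$ satisfies $z:=x-\omega\mu_m\le0$. The variable $\overline S_m$ has the distribution of $\max(0,\xi+\overline S_{m-1})$. Because $z\le0$, this gives $P_m(z)=E\,P_{m-1}(z+\xi)$. Using $\mu_{m-1}\le\mu_m$, we obtain
$$U_m(x)=e^{\omega-1}E\,P_{m-1}(x+\xi-\omega\mu_m)\le e^{\omega-1}E\,P_{m-1}(x+\xi-\omega\mu_{m-1})\le E\,U_{m-1}(x+\xi).\qquad\square$$

The thresholds for one item also suffice for many. With discounting we use
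$$\mu_m=\sum_{i=1}^m \frac{e^{-ri}}{i}\,E[S_i^+], \tag{8}$$
which agrees with the earlier definition when $r=0$. Call an item *better* than another if its index is smaller. At time $t$ there are $n-t+1$ unassigned items.

*Rule A.* At time $t$, let $m^*$ be the largest $m\in\{1,\dots,n-t\}$ with $Y_t\ge\mu_m$, and let $m^*=0$ if there is none. Assign to the bidder the unassigned item that is better than exactly $m^*$ other unassigned items.

The rule does not depend on the sizes $q_j$. The next theorem is proved in Appendix B.

THEOREM 3. *For every $n$, every $x$, and every step distribution with $E\xi^+<\infty$, Rule A has the following properties.*

(1) *If $r=0$, then simultaneously for $j=0,\dots,n$,*
$$E\,Y^+_{\tau_j}\ \ge\ e^{-1}\,E\,Y^+_{(j)} .$$

(2) *For every $r\ge0$ and all $q_0\ge\dots\ge q_n\ge0$, the seller's reward in (1) is at least $1/e$ times the prophet's.*

*Remark* 2. The case $x=0$, $j=0$ is the finite-horizon form of the inequality of Darling et al. [1972]:
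$$E\max_{0\le t\le n}S_t\le e\,\sup_{\tau\le n}E\,S_\tau^+ .$$
Applying it on dyadic grids and using monotone convergence gives the same inequality on a bounded time interval for every Lévy process with $ES_1^+<\infty$.

### 3.2 Problem B

Again we start from the crash example. With $K$ samples, it is natural to wait for about as many records as the samples have on average. Kleer et al. [2026] analyze a randomized version of this idea when there is no deadline. One way to carry it out is to replay the samples one after another, $K$ times as fast as the live auction, and to sell when the last sample runs out.

With a deadline, the risk of waiting for another record grows over time. A replay that is far from the deadline understates this risk. We therefore give the replay its own clock, and never let that clock fall behind the live one.

The *gaps* of a sample are the differences between its successive record times, counted from time $0$. After its last record the next gap is $\infty$. For $0\le a\le n$ put
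$$p_a(t)=w(a+t)/w(a),\qquad p_a(\infty)=0 .$$
By (2), $p_a(t)$ is nonincreasing in $a$.

*Rule B.* Wait for the first time $a$ with $Y_a\ge0$. Set the replay clock to $b=a$, and let $j=K$ be the number of samples left. While $j\ge1$, choose one of two moves by an independent coin toss.

- *Live move*, with probability $1/(K+1)$. Reject the current bid and wait for the first strictly higher one. Let $a$ be its time, and replace $b$ by $\max(a,b)$. If the auction closes first, the item remains unsold.
- *Replay move*, with probability $K/(K+1)$. Read the next unread gap $T'$ of sample $j$. With probability $p_b(T')$, replace $b$ by $b+T'$. Otherwise discard the sample, replace $j$ by $j-1$, and reset $b=a$.

When $j$ reaches $0$, accept the current bid. Replay moves take no auction time.

Let $T$ be the first record time of the walk, extended to all times, and let $H=S_T$ when $T<\infty$. Let $N_a$ be independent of the walk, with $P(N_a\ge t)=p_a(t)$. For $y\ge0$ and $0\le a\le n$, define
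$$\begin{aligned}
\lambda_a&=1-E\,p_a(T),\\
d(y,a)&=E\big[p_a(T)\,(u(y+H)-u(y))\big],\\
f(y,a)&=E\,u(y+\overline S_{N_a})-u(y).
\end{aligned}$$
A term multiplied by a zero probability is read as zero. At time $a$ and excess $y$, these quantities are the chance that no higher bid comes, the expected gain from the next higher bid, and the prophet's expected further gain.

Given $N_a\ge t$, the variable $N_a-t$ has the distribution of $N_{a+t}$. Conditioning on the first record therefore gives
$$f(y,a)=d(y,a)+E\big[p_a(T)f(y+H,a+T)\big]. \tag{9}$$

Now let $a\le b$. Since $p_b\le p_a$,
$$\lambda_a\le\lambda_b,\qquad d(y,a)\ge d(y,b). \tag{10}$$
We can also couple the horizons so that $N_b\le N_a$. Then
$$\Delta(y,a,b):=f(y,a)-f(y,b)=E\big[u(y+\overline S_{N_a})-u(y+\overline S_{N_b})\big]\ge0. \tag{11}$$
By concavity of $u$, both $f$ and $\Delta$ are nonincreasing in $y$.

Rule B drives a Markov chain on the states $(j,y,a,b)$ with $y\ge0$ and $a\le b\le n$, as we check in Appendix C. Each move uses a fresh copy of $(T,H)$.

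- A live move leads to $(j,\,y+H,\,a+T,\,\max(b,a+T))$ with probability $p_a(T)$, and otherwise to the state "unsold."
- A replay move leads to $(j,y,a,b+T)$ with probability $p_b(T)$, and otherwise to $(j-1,y,a,a)$.

*Problem B1.* Find a function $\Psi_j(y,a,b)$, taken to be $0$ at "unsold," whose expected change in one step of this chain is nonnegative when $j\ge1$, and which satisfies
$$\Psi_0(y,a,a)=u(y),\qquad \Psi_K(y,a,a)\ge c_K\,\big(u(y)+f(y,a)\big). \tag{12}$$

Put $\rho=K/(K+1)$, $\beta_j=j\rho^j/(K+1)$, and $\delta_j=\beta_j-\beta_{j-1}$. For $1\le j\le K$, direct calculation gives
$$\delta_j=\frac{\rho^{j-1}(K+1-j)}{(K+1)^2}>0,\qquad \rho^j-\beta_j=K\delta_j,\qquad \rho^{j-1}-\rho^j=\frac{\rho^j}{K}. \tag{13}$$

PROPOSITION 4. *Problem B1 is solved by $\Psi_0=u(y)$ and, for $1\le j\le K$,*
$$\Psi_j(y,a,b)=\rho^ju(y)+\beta_{j-1}f(y,a)+\delta_jf(y,b). \tag{14}$$

PROOF. For all $0\le j\le K$ we have $\Psi_j(y,a,a)=\rho^ju(y)+\beta_jf(y,a)$. Since $\rho^K\ge\beta_K=c_K$, this gives (12).

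For a live move, write
$$\Psi_j=\rho^ju(y)+\beta_jf(y,a)-\delta_j\Delta(y,a,b),$$
and count all three terms as zero at "unsold." The expected change of $u(y)$ is $d(y,a)-\lambda_au(y)$. By (9), the expected change of $f(y,a)$ is $-d(y,a)$.

The quantity $\Delta$ cannot increase. It becomes zero if the auction closes or if $a+T\ge b$. In the remaining case,
$$\Delta(y+H,a+T,b)\le\Delta(y,a+T,b)\le\Delta(y,a,b).$$
By (13), the expected change of $\Psi$ in a live move is therefore at least
$$K\delta_j\,d(y,a)-\rho^j\lambda_au(y). \tag{15}$$

For a replay move, use (14). The term $\beta_{j-1}f(y,a)$ is present after both outcomes, so the expected change is exactly
$$\lambda_b(\rho^{j-1}-\rho^j)u(y)+\delta_j\Big(E\big[p_b(T)f(y,b+T)\big]-f(y,b)\Big).$$
We have $f(y,b+T)\ge f(y+H,b+T)$. By (9) and (13), the expected change is at least
$$\frac{\rho^j}{K}\lambda_bu(y)-\delta_j\,d(y,b). \tag{16}$$

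Averaging (15) and (16) with weights $1/(K+1)$ and $K/(K+1)$ gives
$$\frac{\rho^j(\lambda_b-\lambda_a)\,u(y)+K\delta_j\big(d(y,a)-d(y,b)\big)}{K+1},$$
which is nonnegative by (10). $\square$

The martingale argument of Appendix C now yields our second result.

THEOREM 5. *Let $K\ge1$, let $E\xi^+<\infty$, and let $w$ satisfy (2). For every $x$ and every nondecreasing concave $u$ with $u(0)=0$, the selling time $\tau$ of Rule B satisfies*
$$E\big[u(Y_\tau^+);\,\tau\le N\big]\ \ge\ \Big(\frac K{K+1}\Big)^{K+1}E\max_{t\le N}u(Y_t^+).$$
*The rule depends neither on the step distribution nor on $u$.*

Record times can be read from $S_1^+,\dots,S_n^+$. Hence the case $x=0$, $N=n$, $u(y)=y$ solves the finite-horizon problem of Kleer et al. [2026] in their information model.

### 3.3 Sharpness

The upper bounds are not new. They are due to Darling et al. [1972] for one item and a known distribution, and to Kleer et al. [2026, Theorem 4.2] for samples. We include short proofs, using the two-point walk of the latter paper.

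PROPOSITION 6. *Let $x=0$, $r=0$, $N=n$, and $u(y)=y$.*

(1) *For each $j$ and $\varepsilon>0$, there are $n$ and a step distribution such that every stopping time, randomized or not, satisfies $EY_\tau^+\le(e^{-1}+\varepsilon)EY^+_{(j)}$. Thus $1/e$ cannot be improved for any fixed rank or any fixed stock of items.*

(2) *Let $\gamma_n$ be a fraction guaranteed for all step distributions by a rule that is given the positive parts of $K$ samples. Then $\limsup_n\gamma_n\le c_K$.*

PROOF. Let $\xi=1$ with probability $p\in(0,1)$, and $\xi=-n$ otherwise. Let $G$ be the number of initial upward steps, so that $P(G\ge g)=p^g$. All rewards after the first downward step are zero. A rule matters only through the time $\kappa$ at which it would stop if all steps were upward, with $\kappa=0$ if it would never stop. It earns $E[\kappa p^\kappa]$.

(1) We have $\kappa p^\kappa\le1/(e\log(1/p))\le1/(e(1-p))$. Also $Y^+_{(j)}=(\min(G,n)-j)^+$, whose mean tends to $p^{j+1}/(1-p)$ as $n\to\infty$. Take $p$ close to $1$, and then $n$ large.

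(2) The samples reveal at most $K$ independent copies of $G$. Given these, the distribution of $\kappa$ does not depend on $p$. The prophet earns $p(1-p^n)/(1-p)$, so
$$\gamma_n(1-p^n)\le(1-p)E[\kappa p^{\kappa-1}].$$
Integrate against the probability density $\varepsilon(1-p)^{\varepsilon-1}$, and put $\alpha=K+1+\varepsilon$. A sample vector with sum $g$ has probability $(1-p)^Kp^g$. Letting $n\to\infty$, we obtain
$$\limsup_n\gamma_n\le\varepsilon\sum_{g\ge0}\binom{g+K-1}{K-1}\sup_{k\ge1}\;k\int_0^1p^{g+k-1}(1-p)^{\alpha-1}\,dp .$$
Since $1-p\le\log(1/p)$, the integral is at most $\Gamma(\alpha)(g+k)^{-\alpha}$. The term $g=0$ thus contributes $O(\varepsilon)$. For $g\ge1$, the supremum is at most $\Gamma(\alpha)(\alpha-1)^{\alpha-1}\alpha^{-\alpha}g^{1-\alpha}$. As $\varepsilon\downarrow0$,
$$\varepsilon\sum_{g\ge1}\binom{g+K-1}{K-1}g^{-K-\varepsilon}\longrightarrow\frac1{(K-1)!}.$$
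The bound therefore tends to $K!\,K^K(K+1)^{-K-1}/(K-1)!=c_K$. $\square$

## 4. ALGORITHMS FOR ONLINE SELLERS

We write out the two rules in their simplest cases. With $k$ identical items, Rule A needs only the time, the stock, and the current bid.

ALGORITHM SELLER A (step distribution, $n,r,l,k$)

```
compute mu[0], ..., mu[n] from Eq. (8)
for t = 0, 1, ..., n
    if k >= 1 and M[t] >= l + mu[max(0, n - t + 1 - k)] then
        accept bid M[t] and let k = k - 1
    otherwise reject it
```

If the steps are normal with mean $\theta$ and variance $\sigma^2$, as in Guo's model, then Eq. (8) is evaluated with
$$E[S_i^+]=i\theta\,\Phi(\theta\sqrt i/\sigma)+\sigma\sqrt i\,\varphi(\theta\sqrt i/\sigma),$$
where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

The threshold can also be posted as a price. If $M_t$ is the private value of bidder $t$, the resulting mechanism is truthful and obtains at least $1/e$ of the expected optimal gains from trade.

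With a fixed deadline and no discounting, Rule B needs only coin tosses, comparisons of bids, and addition of times.

ALGORITHM SELLER B (record times of $K$ samples, $n,l$)

```
wait for the first time a with M[a] >= l  (if none, keep the item)
let b = a and j = K
while j >= 1
    with probability 1/(K+1)
        reject M[a] and wait for the first higher bid
            (if none, keep the item and quit)
        let a be its time and let b = max(a, b)
    otherwise
        read the next gap T of sample j
        if b + T <= n then let b = b + T
        else let j = j - 1 and b = a
accept bid M[a]
```

## 5. CONCLUDING REMARKS

For random walk bids and the rewards studied here, a deadline does not worsen the seller's worst-case standing against a prophet. The sharp fraction remains $1/e$ when the distribution is known, and $c_K$ for one item and $K$ samples. When the distribution is known, selling many items costs nothing further.

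Our constants are sharp uniformly in $n$. We have not determined the best constant for each fixed $n$, nor whether $c_K$ can be attained for several items. Proposition 6(2) also leaves open how much a seller gains from seeing the negative parts of the samples.

## APPENDIX A. FACTS ABOUT RANDOM WALKS

Proposition 1(1) extends to steps in $[-\infty,\infty)$ by replacing each $\xi_i$ with $\max(\xi_i,-A)$ and letting $A\to\infty$. All the variables involved are dominated by $\sum_{i\le m}\xi_i^+$.

For completeness, we prove Wendel's identity in the same generality. Let $Q_{j,m}$ be the $(j+1)$th largest of $S_0,\dots,S_{j+m}$, and let $D_{j,m}=\underline S'_j+\overline S_m$. We show by induction on $j+m$ that $P(Q_{j,m}>z)=P(D_{j,m}>z)$ for every real $z$.

Suppose $z\ge0$. If $m=0$, both probabilities are zero. If $m\ge1$, then $S_0$ does not exceed $z$, so
$$P(Q_{j,m}>z)=P(\xi+Q_{j,m-1}>z).$$
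Also $\overline S_m$ is distributed as $\max(0,\xi+\overline S_{m-1})$, and $\underline S'_j\le z$. Hence $P(D_{j,m}>z)=P(\xi+D_{j,m-1}>z)$.

Suppose $z<0$. If $j=0$, both probabilities are one. If $j\ge1$, then $S_0$ exceeds $z$, so
$$P(Q_{j,m}>z)=P(\xi+Q_{j-1,m}>z).$$
Also $\underline S'_j$ is distributed as $\min(0,\xi+\underline S'_{j-1})$, and $\overline S_m>z$. Hence $P(D_{j,m}>z)=P(\xi+D_{j-1,m}>z)$.

The induction hypothesis completes both cases. $\square$

## APPENDIX B. PROOF OF THEOREM 3

*Part (1).* We allow steps in $[-\infty,\infty)$ and use the thresholds $\mu_m=E\overline S_m$. With $U_m$ from Proposition 2, define
$$W_{i,m}(y)=E\,U_m(y+\underline S'_i).$$
These functions have three properties.

First, $\underline S'_i\le0$ and $U_m$ is nondecreasing. Thus (4) gives
$$W_{i,m}(y)\le y^+\qquad\text{if }m=0\text{ or }y\ge\mu_m. \tag{17}$$

Second, if $y<\mu_m$, then also $y+\underline S'_i<\mu_m$. Applying (5) inside the expectation gives
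$$W_{i,m}(y)\le E\,W_{i,m-1}(y+\xi)\qquad\text{if }m\ge1\text{ and }y<\mu_m. \tag{18}$$

Third, $\underline S'_i$ is distributed as $\min(0,\xi+\underline S'_{i-1})$, which is at most $\xi+\underline S'_{i-1}$. Hence
$$W_{i,m}(y)\le E\,W_{i-1,m}(y+\xi)\qquad\text{if }i\ge1,\text{ for every }y. \tag{19}$$

Fix an item $j$. For $t\le\tau_j$, let $i_t$ and $m_t$ count the unassigned items that are better and worse than $j$ when bid $t$ arrives. Thus $(i_0,m_0)=(j,n-j)$ and $i_t+m_t=n-t$. Put
$$Z_t=W_{i_t,m_t}(Y_t).$$
By (6), $0\le Z_t\le Y_t^+ +\mu_n$, so these variables are integrable. Compare $m_t$ with the number $m^*$ chosen by Rule A at time $t$.

- If $m^*<m_t$, then $Y_t<\mu_{m_t}$ and a worse item is assigned. The counts become $(i_t,m_t-1)$, and (18) applies.
- If $m^*>m_t$, a better item is assigned. The counts become $(i_t-1,m_t)$, and (19) applies.
- If $m^*=m_t$, then $t=\tau_j$. Either $m_t=0$ or $Y_t\ge\mu_{m_t}$, so (17) gives $Z_t\le Y_t^+$.

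Which case occurs is determined by $Y_0,\dots,Y_t$, and $\xi_{t+1}$ is independent of these. Therefore $Z_{\min(t,\tau_j)}$ is a submartingale. Since $\tau_j\le n$,
$$E\,Y^+_{\tau_j}\ \ge\ E\,Z_{\tau_j}\ \ge\ W_{j,n-j}(x)\ \ge\ e^{-1}E\big(x+\underline S'_j+\overline S_{n-j}\big)^+\ =\ e^{-1}E\,Y^+_{(j)} .$$
The last two steps use (6) and Proposition 1(2).

*Part (2).* Independently replace each step by $-\infty$ with probability $1-e^{-r}$, and mark the resulting quantities with a tilde. Then $\tilde Y_t=Y_t$ for $t\le L$ and $\tilde Y_t=-\infty$ for $t>L$. Here $L$ is independent of the bids, and $P(L\ge t)=e^{-rt}$.

Since $E\tilde S_i^+=e^{-ri}ES_i^+$, Proposition 1(1) shows that (8) gives the undiscounted thresholds of the modified walk. Rule A makes the same assignments on the two walks through time $L$. By part (1),
$$E\big[e^{-r\tau_j}Y^+_{\tau_j}\big]=E\big[Y^+_{\tau_j};\,\tau_j\le L\big]=E\,\tilde Y^+_{\tilde\tau_j}\ge e^{-1}E\,\tilde Y^+_{(j)} . \tag{20}$$

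Let $\pi$ be a maximizing permutation in (1), chosen as a function of the bids alone. By the rearrangement inequality and the independence of $L$,
$$E\sum_jq_j\tilde Y^+_{(j)}\ \ge\ E\sum_jq_j\tilde Y^+_{\pi(j)}=E\sum_jq_je^{-r\pi(j)}Y^+_{\pi(j)} .$$
Multiplying (20) by $q_j$ and summing completes the proof. $\square$

## APPENDIX C. PROOF OF THEOREM 5

We first verify the transitions stated in Section 3.2. Extend the live walk and the samples to all times by independent steps.

The sum of the gaps already read from the current sample never exceeds $b$. This holds when the sample is opened. A replay move that keeps the sample adds the same amount to both numbers, and a live move cannot decrease $b$.

Consequently, if the next record of the extended sample comes after time $n$, its gap $T'$ satisfies $b+T'>n$. Then $p_b(T')=0=p_b(\infty)$. Rule B therefore acts identically on the given samples and on their extensions, and we may analyze it on the extensions.

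Condition on the history of the moves. This history includes the coin tosses, the gaps read, the live bids through the current time $a$, and the event $N\ge a$. It does not include the unread parts of the samples. By the strong Markov property, the next gap of the current sample is distributed as $T$. Likewise, the waiting time and the rise to the next higher live bid are distributed as $(T,H)$. Given these, that bid arrives by time $N$ with probability $p_a(T)$. This gives the stated transitions.

Let $a_0$ be the first time with $Y_{a_0}\ge0$. On the event $\{a_0>N\}$, the seller and the prophet both receive zero. Now condition on $a_0=a\le N$ and $Y_a=y$. All earlier rewards are zero, so the prophet's conditional expected utility is $u(y)+f(y,a)$.

The chain starts at $(K,y,a,a)$. It ends within $(K+1)(n+1)$ moves, because the live walk and each sample support at most $n+1$ moves. A concave $u$ grows at most linearly, so the values of $\Psi$ along the chain are integrable. By Proposition 4 they form a submartingale. Its final value is the seller's utility: $u(Y_\tau)$ if $j$ reaches $0$, and zero if the item is unsold.

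By (12), the seller's conditional expected utility is thus at least
$$\Psi_K(y,a,a)\ge c_K\big(u(y)+f(y,a)\big).$$
Averaging over $a$ and $y$ proves the theorem. $\square$
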